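\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\Opt}{Opt}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{On the strongest consistent substitute for minimality in finite-dimensional convex set optimization}
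\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the complete lattice approach, a solution of a set optimization problem attains the infimum and consists of minimizers. Hey and L\"ohne observed that an unbounded polyhedral convex problem may have no such solution although its vectorial relaxation is solvable. They asked which property could take the place of minimality. We answer this question for \emph{consistent} optimality notions, that is, notions which do not depend on the origin and the unit of the objective space, respect set inclusion, and pass to affine subproblems. A point is called \emph{absorbing} if its value contains a minimal point $y$ of the upper image and can be dilated about $y$ so as to cover any other value containing $y$. We prove that a consistent notion yields a solution of every polyhedral convex problem with solvable relaxation if and only if it accepts all absorbing points. Absorption is itself consistent, so it is the strongest such notion. An analogous theorem holds for all objective mappings with closed convex graph in finite dimensions. In the polyhedral case, a solution of the relaxation is turned into an absorbing solution by one linear program per element. For polyhedral problems that have minimizers we also determine how much is lost. If the decisions attaining $y$ form a set of dimension $d$, the dilation factor $d+1+\eta$ is achieved in time polynomial in the input size and $1/\eta$. Unless $\mathrm{P}=\mathrm{NP}$, for no fixed $d\geq1$ can a factor below $d+1$ be achieved in polynomial time, even for three objectives and even if only dominating values have to be covered.

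\medskip
\noindent{\bf Keywords:} set optimization, solution concepts, complete lattice approach, vector linear programming, approximation

\medskip
\noindent{\bf MSC 2020 Classification:} 90C29, 90C05, 49J53, 90C60
\end{abstract}

\section{Introduction}

Fix a pointed polyhedral convex cone $C\subseteq\R^q$ with nonempty interior. By an \emph{objective mapping} we mean a set-valued mapping $F:\R^n\rightrightarrows\R^q$, for any $n$, whose graph
$$\gr F:=\{(x,y)\in\R^n\times\R^q\mid y\in F(x)\}$$
is nonempty, closed and convex, and which satisfies $F(x)=F(x)+C$ for all $x$. It is called \emph{polyhedral} if $\gr F$ is a convex polyhedron. We study the problem
\begin{equation}\label{P}
\text{minimize } F(x)\ \text{ with respect to }\supseteq\ \text{ subject to } x\in\R^n. \tag{P}
\end{equation}
One may think of $x$ as a first decision and of $F(x)$ as the outcomes that remain available afterwards, so that larger values are better \cite{kreps,hamel26}. A point $\bar x$ with $F(\bar x)\neq\emptyset$ is a \emph{minimizer} if no value of $F$ contains $F(\bar x)$ properly. The set
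$$\P:=\bigcup_{x\in\R^n}F(x)$$
is the \emph{upper image}. Its closure is the infimum of \eqref{P}. In the complete lattice approach \cite{heydeloehne,intro} a solution is a collection of minimizers whose values generate this infimum.

Bounded polyhedral problems always have solutions. L\"ohne and Schrage \cite{LS} compute them in two phases. The first phase solves the \emph{vectorial relaxation}
\begin{equation}\label{VR}
\text{minimize } y\ \text{ with respect to }\leq_C\ \text{ subject to } y\in F(x), \tag{VR}
\end{equation}
and the second one establishes minimality. Hey and L\"ohne \cite{HL} extended the first phase to unbounded problems. They tried three definitions of minimality and found that each of them can leave \eqref{P} without a solution while \eqref{VR} has one. They concluded with two questions. What should be required of a universal solution concept? And can minimality be replaced by a property which generalizes the vector-valued case and keeps its existence theory?

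L\"ohne \cite{Lex} subsequently characterized the polyhedral problems that have solutions consisting of minimizers, and he gave a finite method to compute them \cite{Lmethod}. In \cite{Lcone} he restored solvability by enlarging $C$ by the \emph{natural ordering cone} of $F$. This is the closest earlier answer to the second question. Its ordering depends on the problem, with the effect that an optimal point can cease to be optimal when some of its competitors are removed (Example \ref{ex_cone}). Moreover, the device does not carry over to non-polyhedral problems (Example \ref{ex_disk}). The older vector approach (see \cite[Section 3.2]{intro}) accepts every $x$ for which $F(x)$ contains a minimal point of $\P$. It has neither drawback, but it asks for nothing beyond \eqref{VR}.

In this article we impose three requirements, which minimality and the vector approach both meet, and we determine \emph{all} optimality notions that meet them and keep the existence theory of \eqref{VR}. The answer is given by one property. We call $\bar x$ \emph{absorbing} if $F(\bar x)$ contains a minimal point $y$ of $\P$ such that
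$$y\in F(x)\quad\Longrightarrow\quad\exists\alpha>0:\ F(x)-y\subseteq\alpha\,(F(\bar x)-y).$$
For vector-valued objectives this is ordinary efficiency. Our results are as follows.

A polyhedral problem has a solution consisting of absorbing points and directions if and only if \eqref{VR} has a solution. The second phase then reduces to one linear program per element (Theorem \ref{thm_ex}).

An optimality notion that meets the three requirements has this existence property if and only if it accepts every absorbing point. The same characterization holds on the class of all objective mappings, with a form of infimum attainment that allows infinitely many points (Theorem \ref{thm_main}). Thus there is a unique strongest substitute for minimality. As consequences, we identify the largest usable set relation for polyhedral problems, and we show that notions with closed sets of optimal points are never stronger than the vector approach.

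An absorbing point may be dominated. For polyhedral problems with minimizers we measure the loss by the factor $\alpha$. Let $d\leq n$ be the dimension of the set of decisions attaining $y$. The factor $d+1$ is always attainable, and $d+1+\eta$ is attainable in time polynomial in the input size and $1/\eta$ (Theorem \ref{thm_upper}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method approximates minimizers within a factor below $d+1$, for any fixed $d\geq1$ (Theorem \ref{thm_lower}). In this worst-case sense, suitably chosen absorbing points are as close to minimality as an efficient method can get.

\section{Preliminaries}

We use the notation of \cite{rockafellar}. In particular, $\ri A$ is the relative interior and $0^+A=\{z\mid A+z\subseteq A\}$ is the recession cone of a nonempty convex set $A$. By $\cone A$ we denote the smallest convex cone containing $A\cup\{0\}$. If $A$ is convex and $0\in A$, the sets $\alpha A$, $\alpha>0$, increase with $\alpha$, and their union is $\cone A$. The set of minimal points of $A\subseteq\R^q$ is
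$$\Min A:=\{y\in A\mid A\cap(y-C)=\{y\}\}.$$

For an objective mapping $F$ we write $\dom F:=\{x\mid F(x)\neq\emptyset\}$ and $F^{-1}(y):=\{x\mid y\in F(x)\}$. The \emph{recession mapping} $G$ of $F$ is defined by $\gr G=0^+\gr F$. It is again an objective mapping, and
\begin{equation}\label{eq_rec}
F(x)+G(u)\subseteq F(x+u),\qquad 0^+F(x)=G(0)\qquad(x\in\dom F,\ u\in\R^n).
\end{equation}

For the rest of this section let $F$ be polyhedral. Then $\P$ is a convex polyhedron and $0^+\P$ is the upper image of $G$ \cite[Proposition 3]{HL}. In computations, $F$ is given by a \emph{P-representation}
\begin{equation}\label{eq_prep}
\gr F=\{(x,y)\mid\exists v:\ M_1x+M_2y+M_3v\geq b\}.
\end{equation}
Following \cite{HL}, a pair $(\bar X,\hat X)$ of finite sets $\emptyset\neq\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$ is a \emph{finite infimizer} if
\begin{equation}\label{eq_inf}
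\P=\conv\bigcup_{x\in\bar X}F(x)+\cone\bigcup_{x\in\hat X}G(x).
\end{equation}
The inclusion $\supseteq$ always holds. Adding $0$ to $\hat X$ does not change the right-hand side \cite[Proposition 7]{HL}.

We need two known existence results. First, \eqref{VR} has a solution if and only if $0^+\P\cap(-C)=\{0\}$, which is equivalent to $\Min\P\neq\emptyset$; see \cite[Theorem 4.1]{weissing} and \cite[Corollary 3.4]{Lex}. A solution of \eqref{VR} provides finite sets $\bar Y$, $\hat Y$ with
\begin{equation}\label{eq_vr}
\P=\conv\bar Y+\cone\hat Y+C,\qquad\bar Y\subseteq\Min\P,\qquad\hat Y\subseteq\Min0^+\P.
\end{equation}
If $\P$ contains no line, $\bar Y$ can be taken to be the set of its vertices.

Secondly, let
$$K:=\bigcup_{u\in G^{-1}(0)}G(u)$$
be the natural ordering cone \cite{Lcone}. Then $F$ has a minimizer if and only if $K=G(0)$. In this case there is a finite infimizer consisting of minimizers of $F$ and of $G$, respectively \cite[Proposition 3.2, Theorem 3.3]{Lex}.

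\section{Absorbing solutions}

In this section we introduce the new concept and show that it has the desired existence theory.

\begin{definition}
Let $F$ be an objective mapping and $y\in\Min\P$. A point $\bar x\in F^{-1}(y)$ is \emph{absorbing at $y$} if for every $x\in F^{-1}(y)$ there is some $\alpha>0$ with
$$F(x)-y\subseteq\alpha\,(F(\bar x)-y).$$
The set of points that are absorbing at some $y\in\Min\P$ is denoted by $\Abs F$. For polyhedral $F$, an \emph{absorbing solution} is a finite infimizer $(\bar X,\hat X)$ with $\bar X\subseteq\Abs F$ and $\hat X\subseteq\Abs G$.
\end{definition}

Suppose that $F(x)=f(x)+C$ on $\dom F$ for a vector-valued function $f$. Then every value containing $y\in\Min\P$ equals $y+C$, so $\Abs F$ is the set of efficient points. In particular, the absorbing solutions of a vector linear program are its solutions in the usual sense.

Part (ii) of the next statement shows that, for polyhedral problems, absorption is minimality of the tangent cones at $y$.

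\begin{proposition}\label{prop_abs}
Let $F$ be an objective mapping and $y\in\Min\P$.
\begin{enumerate}[(i)]
\item Every point of the nonempty set $\ri F^{-1}(y)$ is absorbing at $y$.
\item If $F$ is polyhedral, the following are equivalent for $\bar x\in F^{-1}(y)$:
\begin{enumerate}[(a)]
\item $\bar x$ is absorbing at $y$;
\item $\cone(F(x)-y)\subseteq\cone(F(\bar x)-y)$ for all $x\in F^{-1}(y)$;
\item there is no $x\in F^{-1}(y)$ with $\cone(F(x)-y)\supsetneq\cone(F(\bar x)-y)$.
\end{enumerate}
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $y=0$.

(i) Let $\bar x\in\ri F^{-1}(0)$ and $x\in F^{-1}(0)$. Then $\bar x=\lambda x+(1-\lambda)x'$ for some $\lambda\in(0,1)$ and $x'\in F^{-1}(0)$. As the graph is convex, $\lambda F(x)\subseteq F(\bar x)$.

(ii) Clearly (a) implies (b), and (b) implies (c). For $x\in F^{-1}(0)$ the set $\cone F(\frac12x+\frac12\bar x)$ contains both $\cone F(x)$ and $\cone F(\bar x)$. Under (c) it equals the latter cone, and (b) follows. Now assume (b) and write $F(x)=\conv V+G(0)$ with a finite set $V$. We have $V\subseteq\alpha F(\bar x)$ for large $\alpha$. The set $\alpha F(\bar x)$ is convex with recession cone $G(0)$, so it contains $F(x)$.
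\end{proof}

A point of $\ri F^{-1}(y)$ can be found by the device of Freund, Roundy and Todd \cite{FRT}. For \eqref{eq_prep} and $e=(1,\dots,1)^T$ consider
\begin{equation}\label{eq_lp}
\max_{x,v,s,\tau}\ e^Ts\quad\text{s.t.}\quad M_1x+M_3v-\tau(b-M_2y)\geq s,\quad0\leq s\leq e,\quad\tau\geq1.
\end{equation}

\begin{theorem}\label{thm_ex}
A polyhedral problem \eqref{P} has an absorbing solution if and only if \eqref{VR} has a solution. Given $\bar Y$ and $\hat Y$ as in \eqref{eq_vr}, an absorbing solution is obtained by solving $|\bar Y|+|\hat Y|$ linear programs of the form \eqref{eq_lp}.
\end{theorem}
\begin{proof}
If there is an absorbing point, then $\Min\P\neq\emptyset$ and \eqref{VR} has a solution. Conversely, let \eqref{eq_vr} hold. Form $\bar X$ by choosing one point of $\ri F^{-1}(y)$ for each $y\in\bar Y$. Form $\hat X$ by choosing one point of $\ri G^{-1}(y)$ for each $y\in\hat Y$. These points are absorbing for $F$ and $G$, respectively, by Proposition \ref{prop_abs}. Equation \eqref{eq_vr} implies \eqref{eq_inf}. Hence $(\bar X,\hat X\setminus\{0\})$ is an absorbing solution.

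Let $S:=\{(x,v)\mid M_1x+M_3v\geq b-M_2y\}$. If the $i$-th inequality holds with equality on all of $S$, then $s_i=0$ for every feasible point of \eqref{eq_lp}. A large multiple of a point of $\ri S$ achieves $s_i=1$ for all other $i$. So an optimal solution satisfies $(x,v)/\tau\in\ri S$, and $x/\tau\in\ri F^{-1}(y)$ by \cite[Theorem 6.6]{rockafellar}. For $G$ we set $b=0$.
\end{proof}

No value of $F$ has to be computed in this second phase. We next revisit the two counterexamples of \cite{HL} and add a non-polyhedral one. By $[a,a']$ we denote the segment between $a$ and $a'$.

\begin{example}\label{ex_HL}
Let $C=\R^2_+$ and $a=(2,-1)^T$. In \cite[Example 14]{HL} one has $F(x)=[0,xa]+C$ for $x\geq0$. There is no minimizer. We have $\Abs F=(0,\infty)$, and $(\{1\},\{1\})$ is an absorbing solution. The point $x=0$ is rejected, although the vector approach accepts it.

In \cite[Example 17]{HL} one has $F(x)=[0,x_1a]+x_2(-1,2)^T+C$ for $x\in\R^2_+$. An absorbing solution is given by $\bar X=\{(1,0)^T\}$ and $\hat X=\{(1,0)^T,(1,1)^T\}$. This example defeats \cite[Definition 16]{HL}, which is also based on conic hulls. That definition compares the cones $\cl\cone G(x)$ for all $x$. In Proposition \ref{prop_abs}, by contrast, the apex is a minimal point that belongs to all sets being compared.
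\end{example}

\begin{example}\label{ex_disk}
Let $C=\R^2_+$, let $D$ be the closed unit disk, and put
$$F(z,r,t)=z+rD+C\quad\text{if}\quad\|z\|+r\leq1,\quad0\leq r\leq\tfrac12(1-\exp(-t)).$$
The upper image is $\P=D+C$. For small $s>0$, every value $A$ is properly contained in the value $(1-s)A+s\P$. So there is no minimizer, although the problem is bounded and $K=C$. For $y\in\Min\P$, the points absorbing at $y$ are the feasible points with $z=(1-r)y$ and $r>0$.
\end{example}

\begin{remark}
Absorption does not conflict with minimality. Let $F$ be polyhedral with $K=G(0)$, let $\bar x\in\Abs F$, and write $F(\bar x)=\conv V+G(0)$ with $V$ finite. The set $\{x\mid F(x)\supseteq F(\bar x)\}=\bigcap_{v\in V}F^{-1}(v)$ is a polyhedron. The restriction of $F$ to it again has the natural ordering cone $G(0)$, and therefore has a minimizer. This point is an absorbing minimizer of $F$.
\end{remark}

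In financial applications the decision space is often infinite-dimensional. Condition (b) of Proposition \ref{prop_abs}, with closed cones, can still be met there without any compactness. The proof is an exhaustion argument in the manner of Halmos and Savage \cite{HS}.

\begin{proposition}\label{prop_infdim}
Let $X$ be a topological vector space whose topology is given by a complete translation invariant metric $\varrho$. Let $F:X\rightrightarrows\R^q$ have a closed convex graph, and let $F^{-1}(y)\neq\emptyset$. Then there is $\bar x\in F^{-1}(y)$ such that $F(x)-y\subseteq\cl\cone(F(\bar x)-y)$ for all $x\in F^{-1}(y)$.
\end{proposition}
\begin{proof}
After a translation of the graph, $y=0$ and $0\in F(0)$. Choose $x_k\in F^{-1}(0)$ and $z_k\in F(x_k)$, $k\geq1$, such that the $z_k$ are dense in $\bigcup_{x\in F^{-1}(0)}F(x)$. Choose $\lambda_k\in(0,2^{-k}]$ with $\varrho(\lambda_kx_k,0)\leq2^{-k}$. Then $\bar x:=\sum_k\lambda_kx_k$ exists. For $N\geq j$, convexity gives $\{0,\lambda_jz_j\}\subseteq F(\sum_{k\leq N}\lambda_kx_k)$. Since the graph is closed, $\{0,\lambda_jz_j\}\subseteq F(\bar x)$ for all $j$.
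\end{proof}

\section{Characterization of solution concepts}

We now show that absorption is not merely one substitute for minimality among many. Let $\F$ be either the class $\F_p$ of polyhedral objective mappings or the class $\F_c$ of all objective mappings. The dimension $q$ and the cone $C$ stay fixed.

\begin{definition}
An \emph{optimality notion} on $\F$ assigns to every $F\in\F$ a set $\Opt F\subseteq\dom F$. It is \emph{consistent} if the following hold for all $F\in\F$.
\begin{itemize}
\item[(A1)] $\Opt(\lambda F+z)=\Opt F$ for all $\lambda>0$ and $z\in\R^q$.
\item[(A2)] If $x\in\Opt F$ and $F(x')\supseteq F(x)$, then $x'\in\Opt F$.
\item[(A3)] If $\varphi:\R^k\to\R^n$ is affine and injective and $\varphi(u)\in\Opt F$, then $u\in\Opt(F\circ\varphi)$.
\end{itemize}
For polyhedral $F$, an \emph{$\Opt$-solution} is a finite infimizer $(\bar X,\hat X)$ with $\bar X\subseteq\Opt F$ and $\hat X\subseteq\Opt G$.
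\end{definition}

By (A1), the origin and the common unit of the objectives are irrelevant. By (A2), a decision that is at least as good as an optimal one is optimal. By (A3), an optimal point stays optimal if we change coordinates or add linear equations which it satisfies. This is a weak form of the independence of irrelevant alternatives used by Nash \cite{nash} and Chernoff \cite{chernoff}.

Minimality, weak minimality and the vector approach are consistent. So is $\Abs$. Indeed, (A1) and (A2) are immediate, and (A3) holds because a minimal point of $\P$ is minimal in every subset of $\P$ containing it. Note that an optimality notion need not come from an ordering or from a scalarization.

The following theorem is our main result. Condition (i) is a weak form of infimum attainment. It allows infinitely many points and puts no restriction on the directions.

\begin{theorem}\label{thm_main}
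Let $\Opt$ be a consistent optimality notion on $\F\in\{\F_p,\F_c\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $F\in\F$ one has $\displaystyle\Min\P\subseteq\conv\bigcup_{x\in\Opt F}F(x)+0^+\P$.
\item For every $F\in\F$ one has $\Abs F\subseteq\Opt F$.
\end{enumerate}
For $\F=\F_p$ they are also equivalent to the following.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item Every $F\in\F_p$ for which \eqref{VR} has a solution has an $\Opt$-solution.
\end{enumerate}
In particular, $\Abs$ is the smallest consistent notion with these properties.
\end{theorem}
\begin{proof}
Statement (ii) implies (i) by Proposition \ref{prop_abs}, and it implies (iii) by Theorem \ref{thm_ex}. On $\F_p$, (iii) implies (i): if $\Min\P\neq\emptyset$, there is an $\Opt$-solution, and the conic hull in \eqref{eq_inf} is contained in $0^+\P$.

It remains to derive (ii) from (i). Let $\bar x$ be absorbing at $y$ for $F\in\F$. By (A1) we may assume $y=0$. We embed $F$ into a problem that is invariant under dilations, find an optimal value of that problem which contains $0$, and shrink this value until it fits into $F(\bar x)$.

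\emph{Step 1: the larger problem.} Let $T:=\bigcup_{t>0}t\P$. This is a convex cone, and $0\in\Min T$ because $0\in\Min\P$. Let $L:=T\cap(-T)$, which is a linear subspace. Define
$$H_0(x,t):=\begin{cases}tF(x/t)&t>0,\\ G(x)&t=0,\\ \emptyset&t<0,\end{cases}\qquad
H(x,t,l):=\begin{cases}H_0(x,t)+l&l\in L,\\ \emptyset&l\in\R^q\setminus L.\end{cases}$$
By \cite[Theorem 8.2]{rockafellar}, $\gr H_0$ is a closed convex cone. It is polyhedral if $F$ is, as one sees by replacing $b$ by $tb$ in \eqref{eq_prep}. The same is true for $\gr H$, and $H\in\F$. From $0\in F(\bar x)$ and \eqref{eq_rec} we get $G(x)\subseteq F(\bar x+x)\subseteq T$. Hence the upper image of $H$ is $T+L=T$. Note that $0^+T=T$.

\emph{Step 2: a ray of optimal points.} We apply (i) to $H$ and to $0\in\Min T$. This yields
$$0=\sum_{i=1}^m\mu_iz_i+z,\qquad m\geq1,\quad\mu_i>0,\quad z_i\in H(w_i),\quad w_i\in\Opt H,\quad z\in T.$$
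All $z_i$ belong to $T$, so $-z_1\in T$ and thus $z_1\in L$. Put $w:=w_1-(0,0,z_1)$. Then $0\in H(w)$. For $\varepsilon>0$ consider the affine bijection $\varphi(v):=v/\varepsilon+(0,0,z_1)$. It satisfies
$$\varphi(\varepsilon w)=w_1\qquad\text{and}\qquad H\circ\varphi=\tfrac1\varepsilon H+z_1.$$
By (A3) and (A1), $\varepsilon w\in\Opt(H\circ\varphi)=\Opt H$ for all $\varepsilon>0$.

\emph{Step 3: comparison with $\bar x$.} Write $w=(x,t,l)$. Since $l\in T$, we have $l\in H_0(x',t')$ for some $x'$ and some $t'>0$. Put $s:=t+t'>0$ and $x^*:=(x+x')/s$. As $\gr H_0$ is a convex cone,
$$0\in H(w)=H_0(x,t)+l\subseteq H_0(x+x',s)=sF(x^*).$$
Thus $x^*\in F^{-1}(0)$, and $F(x^*)\subseteq\alpha F(\bar x)$ for some $\alpha>0$. For $\varepsilon:=1/(s\alpha)$ we obtain
$$H(\varepsilon w)=\varepsilon H(w)\subseteq F(\bar x)=H(\bar x,1,0).$$
By Step 2 and (A2), $(\bar x,1,0)\in\Opt H$. Finally, (A3) applied to $x\mapsto(x,1,0)$ gives $\bar x\in\Opt F$.
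\end{proof}

\begin{remark}
In \cite{HL} the upper image is assumed to contain no line. Suppose that (iii) is required for such problems only. If $F$ is polyhedral and $y$ is a vertex of $\P$, then the cone $T$ above contains no line. So the proof still shows that $\Opt F$ contains every point that is absorbing at a vertex of $\P$. For problems without lines, these are the only points needed for $\bar X$ in Theorem \ref{thm_ex}.
\end{remark}

If the first problem of Example \ref{ex_HL} is restricted to $[0,1]$, its only minimizer is $1$, whereas $\Abs F=(0,1]$. Hence no consistent notion with property (i) coincides with minimality on all bounded problems. The next statement shows that closedness has to be given up as well, if anything is to be gained over the vector approach.

\begin{corollary}
Let $\Opt$ be a consistent notion with property (i) of Theorem \ref{thm_main}. If $\Opt F$ is closed, then it contains every $x$ with $F(x)\cap\Min\P\neq\emptyset$.
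\end{corollary}
\begin{proof}
For $y\in\Min\P$, the set $\Opt F$ contains $\ri F^{-1}(y)$, which is dense in $F^{-1}(y)$.
\end{proof}

Most optimality notions in the literature are defined by a set relation. Let $\rhd$ be a binary relation on the nonempty convex polyhedra $A\subseteq\R^q$ with $A=A+C$. We read $A\rhd B$ as ``$A$ is strictly better than $B$''. We call $\rhd$ a \emph{dominance relation} if $A\rhd B$ implies both $\lambda A+z\rhd\lambda B+z$ for all $\lambda>0$, $z\in\R^q$, and $A\rhd B'$ for all $B'\subseteq B$. Then
$$\Opt_\rhd F:=\{\bar x\in\dom F\mid\text{there is no }x\in\dom F\text{ with }F(x)\rhd F(\bar x)\}$$
is a consistent notion on $\F_p$. If \eqref{VR} is solvable, only sets with a common recession cone $D$ satisfying $D\cap(-C)=\{0\}$ are ever compared. We call such pairs of sets \emph{relevant}.

\begin{corollary}\label{cor_rel}
For a dominance relation $\rhd$, the notion $\Opt_\rhd$ has property (iii) of Theorem \ref{thm_main} if and only if every relevant pair with $A\rhd B$ satisfies
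\begin{equation}\label{eq_rel}
B\subseteq A\qquad\text{and}\qquad y+\varepsilon(A-y)\not\subseteq B\quad\text{for all }y\in\Min A,\ \varepsilon>0.
\end{equation}
\end{corollary}
\begin{proof}
Assume the condition, let $\bar x$ be absorbing at $y$, and suppose that $F(x)\rhd F(\bar x)$. This pair is relevant. So $F(x)\supseteq F(\bar x)$, and hence $y\in\Min F(x)$. Now the second part of \eqref{eq_rel} contradicts absorption. Thus $\Abs F\subseteq\Opt_\rhd F$.

Conversely, assume (iii), and let $A=A_0+D$ and $B=B_0+D$, with polytopes $A_0$, $B_0$, be a relevant pair violating \eqref{eq_rel}. Put $F(t):=(1-t)B_0+tA_0+D$ for $t\in[0,1]$. It suffices to show $0\in\Abs F$, since Theorem \ref{thm_main} then excludes $A\rhd B$.

If $B\subseteq A$, then $\P=A$, and $0$ is absorbing at a point $y$ for which \eqref{eq_rel} fails. If $B\not\subseteq A$, there is a linear function $w$, nonnegative on $D$, with $\min_Bw<\min_Aw$. Since $D\cap(-C)=\{0\}$, the sum of the linear functions defining $D$ is positive on $C\setminus\{0\}$. After adding a small multiple of this sum, $w$ is positive on $C\setminus\{0\}$. A point $y$ minimizing $w$ over $B$ then satisfies $y\in\Min\P$ and $F^{-1}(y)=\{0\}$. So $0$ is absorbing at $y$.
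\end{proof}

Condition \eqref{eq_rel} itself defines a dominance relation. On relevant pairs it is therefore the largest one that preserves solvability. It says that $A$ contains $B$ and differs from $B$ in every neighborhood of every minimal point of $A$.

We close this section by showing how the earlier concepts escape Theorem \ref{thm_main}, and that no axiom can be dropped. Again $C=\R^2_+$ and $a=(2,-1)^T$.

\begin{example}\label{ex_cone}
Let $F(x,s)=[0,xa]+C$ for $0\leq x\leq s$. Here $K=0^+\P=\cone\{a\}+C$, and $F+K$ is constant on $\dom F$. Thus $(0,1)$ is a minimizing point in the sense of both \cite[Definition 15]{HL} and \cite[Definition 5.1]{Lcone}. If we fix $s=1$, both cones become $C$, and $x=0$ is no longer a minimizing point. So these concepts violate (A3).
\end{example}

\begin{example}
Let $F(x)=[0,x_1a]+x_2(1,-1)^T+C$ on $[0,1]\times\R_+$. The only minimal point of $\P$ in $F(x)$ is $x_2(1,-1)^T$, and $x$ is absorbing if and only if $x_1>0$. Each of the following notions on $\F_p$ satisfies (iii) and two of the axioms, and rejects some absorbing point of this problem.

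Without (A1): accept $\bar x$ if, for some $y\in F(\bar x)\cap\Min\P$, the area of $F(\bar x)\cap(y+[-1,1]^2)$ is at least $0.99$ times the supremum of this area over $F^{-1}(y)$. This rejects small $x_1$.

Without (A2): accept $\bar x$ if, for some $y\in F(\bar x)\cap\Min\P$, the angle of $\cone(F(\bar x)-y)$ is the least of the finitely many angles occurring on $F^{-1}(y)$. This rejects all $x_1>0$.

Without (A3): accept the minimizers if there are any, and the absorbing points otherwise. This rejects all $x_1<1$.
\end{example}

\section{Approximation of minimizers}

By Theorem \ref{thm_main}, a consistent notion with the existence theory of \eqref{VR} has to accept some dominated points. We now ask how good an absorbing point can be made. Throughout this section $F$ is polyhedral and $y\in\Min\P$. We look for $\bar x\in F^{-1}(y)$ and a single factor $\alpha$ such that
\begin{equation}\label{eq_alpha}
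F(x)-y\subseteq\alpha\,(F(\bar x)-y)+K\qquad\text{for all }x\in F^{-1}(y).
\end{equation}
The term $K$ is needed in general, see Example \ref{ex_HL}. If minimizers exist, then $K=G(0)$ and the term can be omitted. In this case \eqref{eq_alpha} implies
\begin{equation}\label{eq_weak}
F(x)\supseteq F(\bar x)\quad\Longrightarrow\quad F(x)-y\subseteq\alpha\,(F(\bar x)-y),
\end{equation}
which for $\alpha=1$ is the definition of a minimizer.

For $K=G(0)$, condition \eqref{eq_alpha} has a direct meaning for a decision maker who plans to realize $y$. If the preferences later change to a weight vector $w$ that is nonnegative on $G(0)$, the decision $x$ allows the gain $w^Ty-\min_{z\in F(x)}w^Tz$. By separation, \eqref{eq_alpha} says that $\bar x$ secures, for every such $w$, at least the fraction $1/\alpha$ of the gain of any decision attaining $y$.

The next result is related to the Minkowski--Radon bound on the asymmetry of a convex body. The exchange procedure in its proof is the one used by Awerbuch and Kleinberg \cite{AK} for barycentric spanners.

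\begin{theorem}\label{thm_upper}
Let $F$ be polyhedral, $y\in\Min\P$ and $d:=\dim F^{-1}(y)$. There is a point $\bar x$ which is absorbing at $y$ and satisfies \eqref{eq_alpha} with $\alpha=d+1$. Given a rational P-representation of $\gr F$, a rational $y$ and a rational $\eta\in(0,1]$, such a point for $\alpha=d+1+\eta$ can be computed in time polynomial in the input size and $1/\eta$.
\end{theorem}
\begin{proof}
Let $y=0$, $X:=F^{-1}(0)$ and $R:=0^+X=G^{-1}(0)$. The set $U:=\bigcup_{x\in X}F(x)$ is the projection of the polyhedron $\{(x,z)\mid0\in F(x),\ z\in F(x)\}$. So it is a polyhedron with recession cone $K$. Write $U=\conv V_0+\cone V_1$ with finite sets $V_0$, $V_1$. Since $0\in U$, we have $V:=V_0\cup V_1\subseteq U$. It suffices to find $\bar x\in X$ with
\begin{equation}\label{eq_goal}
V\subseteq\alpha F(\bar x).
\end{equation}
Indeed, then $U\subseteq\alpha F(\bar x)+K$, which is \eqref{eq_alpha}. Moreover $\cone U\subseteq\cone F(\bar x)$, so $\bar x$ is absorbing by Proposition \ref{prop_abs}. Condition \eqref{eq_goal} is preserved when $\alpha$ increases.

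Let $\pi:\aff X\to\R^r$ be an affine surjection whose fibers are translates of $\spn R$. Then $r\leq d$, and $Z:=\pi(X)$ is an $r$-dimensional polytope. Let $\delta\geq0$. Choose affinely independent $z_0,\dots,z_r\in Z$ whose barycentric coordinate functions $\beta_0,\dots,\beta_r$ satisfy
\begin{equation}\label{eq_bary}
\beta_i(z)\leq1+\delta\qquad\text{for all }z\in Z\text{ and all }i.
\end{equation}
Replacing $z_i$ by $z$ multiplies the volume of the simplex by $|\beta_i(z)|$. So a simplex of maximal volume in $Z$ satisfies \eqref{eq_bary} with $\delta=0$. Choose $x_i\in X$ with $\pi(x_i)=z_i$ and $u\in\ri R$, and put
$$x_c:=\frac1{r+1}\sum_{i=0}^rx_i,\qquad\alpha:=(r+1)(1+\delta).$$

Let $v\in V$, and take $x\in X$ with $v\in F(x)$. The numbers $\gamma_i:=\frac1{r+1}-\frac1\alpha\beta_i(\pi(x))$ are nonnegative by \eqref{eq_bary}, and their sum is $1-\frac1\alpha$. The convex combination $x':=\frac1\alpha x+\sum_i\gamma_ix_i$ satisfies $v/\alpha\in F(x')$ and $\pi(x')=\pi(x_c)$. Hence $x_c-x'\in\spn R$, and $x_c+tu-x'\in R$ for all large $t$. By \eqref{eq_rec},
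\begin{equation}\label{eq_t}
v/\alpha\in F(x_c+tu)
\end{equation}
for all large $t$. As $V$ is finite, $\bar x:=x_c+tu$ satisfies \eqref{eq_goal} for large $t$. With $\delta=0$ this proves the first claim.

For the second claim take $\delta:=\eta/(d+1)$, and let $N$ be the input size. We use the standard size bounds and algorithms for rational polyhedra \cite[Chapters 10, 13, 14]{schrijver}. By linear programming and linear algebra we obtain $\aff X$, $\spn R$, $u$ and $\pi$ in polynomial time. Likewise we can find a vertex of $Z$ maximizing a given affine function, and hence $r+1$ affinely independent vertices $z_0,\dots,z_r$. As long as \eqref{eq_bary} fails for some $i$, we replace $z_i$ by a vertex maximizing $\beta_i$. Each exchange multiplies the volume by more than $1+\delta$. The vertices of $Z$ have size polynomial in $N$, so the logarithm of the volume stays in an interval of polynomial length. Thus the number of exchanges is polynomial in $N$ and $1/\delta$. The points $x_i$ are then found by linear programming.

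It remains to choose $t$. The elements of $V$ can be taken to have polynomial size; they need not be computed. For $v\in V$, the least $t\geq0$ satisfying \eqref{eq_t} is the optimal value of a linear program of polynomial size. So it is at most $2^{p(N)}$ for a fixed polynomial $p$. Since $F(x_c+tu)$ increases with $t$, we can take $t=2^{p(N)}$.
\end{proof}

We now show that $d+1$ is the exact threshold, even for the weaker condition \eqref{eq_weak} and even if \eqref{VR} is trivial.

\begin{theorem}\label{thm_lower}
Fix $d\geq1$. Consider rational polyhedral problems, given by P-representations, with $n=d+3$, $q=3$, $0^+\P=C=\R^3_+$, and with a vertex $y$ of $\P$ such that $\dim F^{-1}(y)=d$. Suppose that a polynomial-time algorithm computes for each such input a point $\bar x\in F^{-1}(y)$ satisfying \eqref{eq_weak} for some $\alpha<d+1$. Then $\mathrm P=\mathrm{NP}$. This remains true if all inputs have the same upper image, which has at most four vertices.
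\end{theorem}

Comparing projections of polytopes is known to be hard when the dimension varies \cite{tiwary,kellner}. We need a planar version. It combines the fact that a Klee--Minty cube has a planar shadow showing all its vertices \cite{GHOT} with the use of a parabola to detect vertices, as in \cite{PV}. Let
$$\Delta:=\conv\{(0,1),(0,2),(1,2)\}\subseteq\Omega:=\{(s,t)\in\R^2\mid t>s^2\}.$$
By a \emph{formula} we mean a conjunction of clauses with at most three literals each.

\begin{proposition}\label{prop_polygon}
For every $k\geq1$ there is a polygon $Q$, and for every formula $\psi$ in $k$ variables there is a polygon $Q_\psi$, such that
$$\Delta\subseteq Q\subseteq Q_\psi\subseteq[0,1]\times[0,2]$$
and such that $Q_\psi\neq Q$ if and only if $\psi$ is satisfiable. Moreover, $Q_\psi$ is the convex hull of linear images of $k+2$ polytopes. Their inequalities and the linear maps can be written down in polynomial time.
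\end{proposition}
\begin{proof}
Let $\varepsilon:=1/5$, $z_0:=0$ and
$$W:=\{z\in\R^k\mid\varepsilon z_{j-1}\leq z_j\leq1-\varepsilon z_{j-1},\ j=1,\dots,k\}\subseteq[0,1]^k.$$
Call $z\in W$ a \emph{corner} if for every $j$ one of the two inequalities is an equation. All coordinates of a corner lie in $[0,\frac15]\cup[\frac45,1]$. For every $\sigma\in\{0,1\}^k$ there is a corner with $|z_j-\sigma_j|\leq\frac15$ for all $j$. Put
$$\ell(z):=\sum_{j=1}^k\varepsilon^{2(k-j)}(z_j-\varepsilon z_{j-1}),\qquad\rho(z):=(z_k,\ell(z)).$$
Then $\rho(W)\subseteq[0,1]\times[0,2]$. In the following sum the quadratic terms telescope:
$$\sum_{j=1}^k\varepsilon^{2(k-j)}(z_j-\varepsilon z_{j-1})(1-\varepsilon z_{j-1}-z_j)=\ell(z)-z_k^2.$$
All summands are nonnegative on $W$. So for $z\in W$ we have $\rho(z)\in\Omega$ if and only if $z$ is not a corner.

Let $W_j:=\{z\in W\mid\frac14\leq z_j\leq\frac34\}$. Give the $j$-th variable the value $z_j$ and its negation the value $1-z_j$. Let $W_\psi$ be the set of those $z\in W$ for which, in each clause of $\psi$, the values of the literals add up to at least $\frac34$. Define
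$$Q:=\conv\Big(\Delta\cup\bigcup_{j=1}^k\rho(W_j)\Big),\qquad Q_\psi:=\conv\big(Q\cup\rho(W_\psi)\big).$$
No $W_j$ contains a corner and $\Omega$ is convex, so $Q\subseteq\Omega$. If $\sigma$ satisfies $\psi$, the corner near $\sigma$ belongs to $W_\psi$, whence $Q_\psi\neq Q$.

Conversely, if $Q_\psi\neq Q$, some $z\in W_\psi$ lies in no $W_j$. Each clause has a literal of value at least $\frac14$, and this value must then exceed $\frac34$. Rounding $z$ gives a satisfying assignment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We work with the simplicial cone $C=\cone(\Delta\times\{1\})$. A fixed rational linear isomorphism maps it to $\R^3_+$ and preserves \eqref{eq_weak}. For a polygon $S$ let $S^\wedge:=\conv(\{0\}\cup(S\times\{1\}))\subseteq\R^3$.

\emph{Step 1: the instances.} Let $\psi_0,\dots,\psi_d$ be formulas in $k$ variables. Put $p_1=(0,0,1)^T$, $p_2=(2,0,1)^T$ and $p_3=(0,4,1)^T$. On the standard simplex in $\R^{d+1}\times\R^3$, which we parametrize by $d+3$ variables, define
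\begin{equation}\label{eq_inst}
F(\lambda,\mu):=\sum_{i=0}^d\lambda_iQ_{\psi_i}^\wedge+\sum_{j=1}^3\mu_jp_j+C.
\end{equation}
A P-representation of polynomial size is obtained as in \cite{balas}. Namely, write $Q_{\psi_i}=\conv\bigcup_m\rho_m(\{z\mid E_mz\geq e_m\})$ according to Proposition \ref{prop_polygon}. Each system $E_mz\geq0$ has only the zero solution. Therefore $\lambda_iQ_{\psi_i}^\wedge$ is the set of all $\sum_m(\rho_m(z^m),t_m)$ with $E_mz^m\geq t_me_m$, $t_m\geq0$ and $\sum_mt_m\leq\lambda_i$.

All sets $Q_{\psi_i}^\wedge$ are contained in $\conv\{0,p_1,p_2,p_3\}$, so $\P=\conv\{0,p_1,p_2,p_3\}+C$. The third coordinate is positive on $\P\setminus\{0\}$. Hence $y=0$ is a vertex of $\P$, and $F^{-1}(0)$ is the $d$-dimensional face of the simplex given by $\mu=0$.

\emph{Step 2: the output puts weight on the satisfiable formulas.} Let $(\lambda,0)$ satisfy \eqref{eq_weak} with $\alpha<d+1$. Assume that $I:=\{i\mid\psi_i\text{ is satisfiable}\}$ is nonempty, and put $\theta:=\sum_{i\in I}\lambda_i$. We claim that $\theta>1/(d+1)$.

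Choose a probability vector $\lambda'$ supported on $I$ with $\lambda_i=\theta\lambda_i'$ for $i\in I$. The set $B:=\sum_i\lambda_i'Q_{\psi_i}^\wedge$ contains $Q^\wedge$. Therefore
$$F(\lambda,0)=\theta B+(1-\theta)Q^\wedge+C\subseteq B+C=F(\lambda',0),$$
and \eqref{eq_weak} gives $F(\lambda',0)\subseteq\alpha F(\lambda,0)$. Take $i$ with $\lambda_i'>0$, and separate a point of $Q_{\psi_i}\setminus Q$ from $Q$. This yields a linear function on $\R^3$ that is nonpositive on $Q^\wedge$ and positive somewhere on $Q_{\psi_i}^\wedge$. It is nonpositive on $C$, because $\Delta\subseteq Q$. Its maximum $h$ over $F(\lambda',0)$ is positive, and its maximum over $F(\lambda,0)$ is $\theta h$. Thus $h\leq\alpha\theta h$, which proves the claim.

\emph{Step 3: deciding satisfiability.} Let $\lambda_j$ be a smallest component of $\lambda$. Then $\lambda_j\leq1/(d+1)$, so $I\neq\{j\}$ by Step 2. Hence one call of the algorithm lets us delete one of $d+1$ formulas in such a way that a satisfiable formula remains if there was one.

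The rest is the pruning argument known from P-selective sets \cite{selman}. Start with the list consisting of a given formula $\psi$. For each of the $k$ variables in turn, replace every formula in the list by the two formulas obtained by fixing this variable with a unit clause. Then shorten the list to at most $d$ formulas, using at most $d$ calls. At all times the list contains a satisfiable formula if and only if $\psi$ is satisfiable. At the end all variables are fixed, and this can be checked directly.
\end{proof}

\begin{remark}
For \eqref{eq_alpha}, the factor $d+1$ cannot be improved even with unlimited computing time. In \eqref{eq_inst} replace $Q_{\psi_i}$ by $\conv(\Delta\cup\{(s_i,s_i^2)\})$ with distinct $s_0,\dots,s_d\in[0,1]$. Each point $(s_i,s_i^2)$ can be separated from $\Delta$ and the other $d$ points. Comparing $\lambda$ with the $i$-th unit vector as in Step 2, we see that \eqref{eq_alpha} forces $\lambda_i\geq1/\alpha$ for every $i$. Hence $\alpha\geq d+1$.
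\end{remark}

\section{Conclusions}

Under the requirements (A1)--(A3), the question of Hey and L\"ohne has a unique best answer in finite dimensions. Absorption generalizes efficiency and has the existence theory of the vectorial relaxation. Every other consistent notion with this existence theory is weaker. This holds both for polyhedral problems and for general closed convex problems. Anyone who wants to reject more points, as the concepts with problem-dependent cones do, has to give up one of the three requirements or the existence of solutions.

For polyhedral problems the second phase becomes one linear program per element of the solution. With additional polynomial effort each point can be chosen within a factor close to $d+1$ of all competitors attaining the same minimal point, up to the natural ordering cone. No smaller factor can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

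In infinite dimensions we have only proved the existence result of Proposition \ref{prop_infdim}, and nonconvex problems are not treated here. Theorem \ref{thm_main} still restricts any consistent concept for these larger classes, because they contain the polyhedral problems.

\end{document}
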